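# Minimax Signal Strength for High-Dimensional Variable Selection with Right-Censored Length-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prevalent cohort studies yield survival times that are length-biased and right censored. We ask how strong a signal must be to be selected from such data under the accelerated failure time (AFT) model, with $n$ subjects, $p$ covariates and $s$ active covariates. Let $q$ be the probability of an observed failure. Let $h$ be a noise level, defined by a truncated mean deviation that is finite for every error law, and put $N=n\min(1,q+h)$. We assume that the errors are independent of the covariates and that censoring is conditionally independent given the covariates. We also assume that the covariates are sub-Gaussian and well conditioned, both in the sample and among uncensored subjects. If $N\gtrsim s\log p$, a multi-stage SCAD or MCP procedure, tuned using $h$, $q$ and $s$, recovers the support once the active coefficients exceed a constant multiple of $h(\sqrt{\log p/N}+s/N)$. The censoring law is never estimated. A lower bound shows that this order is minimax optimal when $s^2\le N\log p$ and $s\le p/2$. In that range, the optimal order for sub-Gaussian errors with parameter $\sigma$ is $\sigma(1+\sigma)[\log p/\{n\min(1,q+\sigma)\}]^{1/2}$. The results improve the dimension, signal, error and censoring requirements of He, Zhou and Zou (2020).

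*Key words and phrases:* Accelerated failure time model; Covariate-dependent censoring; Length-biased data; Minimax lower bound; Oracle property.

## 1. Introduction

A prevalent cohort recruits subjects after the onset of a condition and before failure. When onsets occur at a constant rate, the chance of recruitment is proportional to the survival time, so the sample is length-biased. Studies of dementia and of unemployment spells are standard examples. Because follow-up is limited, the time from recruitment to failure is usually right censored as well.

With a fixed number of covariates, the AFT model for such data is well understood. Shen et al. (2009) derived inverse-weighted estimating equations, and Chen et al. (2017) proposed a smoothed composite likelihood. The AFT structure survives length-biased sampling (Mandel and Ritov, 2010), and it also holds for the time from onset to recruitment (Keiding et al., 2011). Roy et al. (2019) showed that conditioning on the covariates loses no efficiency when their law is unknown. Van Es et al. (2006) compared the Fisher information under no follow-up and under complete follow-up. For Weibull lifetimes with shape $k$, they obtained $k$ and $k(k+1)$, respectively.

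Less is known about variable selection. Wu and Cook (2018) studied penalized likelihood for truncated samples, and Yu and Cheng (2025) applied the adaptive LASSO to transformation models with length-biased data. To our knowledge, the best published high-dimensional guarantee for the length-biased AFT model is Theorem 1 of He, Zhou and Zou (2020). They penalize a quadratic form in the equations of Shen et al. (2009) and use the local linear approximation (LLA) of Zou and Li (2008), following the analysis of Fan et al. (2014). Their theorem requires sub-Gaussian errors, bounded censoring weights and covariate-independent censoring. Its signal requirement contains a factor $\sqrt s$, and its probability bound is uninformative for bounded coefficients when $p\gg n^{3/2}$.

For uncensored regression, signals of order $\sqrt{\log p/n}$ are known to suffice (Zhang, 2013; Fan et al., 2018; Pan et al., 2021; Tan et al., 2022). Such results could be applied to the logarithm of the time from onset to recruitment, and would give that order at a fixed noise level. However, this response contains an exponential error of variance one, however small the noise in the survival time may be. These results therefore do not show how the difficulty of selection depends on the noise and on censoring.

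In this article, we determine that dependence. Our first contribution is a procedure that needs neither error moments nor a model for censoring, and whose guarantee is governed by the effective sample size $N=n\min(1,q+h)$. Under the design conditions in Section 5 and $N\gtrsim s\log p$, it selects signals of order $h(\sqrt{\log p/N}+s/N)$. Our second contribution is a lower bound, valid for every conditionally independent censoring law, that matches this order when $s^2\le N\log p$ and $s\le p/2$. We also show that discarding the entry times of censored subjects, as inverse weighting does, can lose an unbounded factor.

Section 2 describes the data and the model. Section 3 constructs the estimating equations, and Section 4 gives the algorithm. Section 5 states the theoretical results, and Section 6 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. Notation and Model

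### 2.1 Length-biased data

Let $\tilde T$ be the survival time in the target population, with $E\tilde T<\infty$, and let $X\in\mathbb R^p$ be the covariates. For a recruited subject, the entry time $A$ runs from onset to recruitment, $V$ runs from recruitment to failure, and $T=A+V$. With a censoring time $C\in[0,\infty]$, we observe $n$ independent copies of $(Y,A,\delta,X)$, where $Y=A+\min(V,C)$ and $\delta=I(V\le C)$. Write $q=\Pr(\delta=1)$.

We assume stationarity throughout. Thus the law of $(X,T)$ is the population law of $(X,\tilde T)$ reweighted by the survival time, and $A$ is uniform on $(0,T)$ given $(X,T)$. Probabilities involving $X$ refer to this sampling law.

Let $F_x$ be the population law of $\tilde T$ given $x$, and put $S_C(v\mid x)=\Pr(C\ge v\mid X=x)$. If $C$ is independent of $(A,V)$ given $X$, then
$$
\Pr(T\in dt,V\in dv,\delta=1\mid X=x)=\frac{F_x(dt)\,S_C(v\mid x)\,I(0<v<t)\,dv}{\int u\,F_x(du)}. \tag{2.1}
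$$

### 2.2 Accelerated failure time models

In the population, suppose that
$$
\log\tilde T=X^T\beta^*+\epsilon,
$$
where $\epsilon$ is independent of $X$, has an unknown law $F$, and includes the intercept. Let $\mathcal A=\{j:\beta_j^*\ne0\}$ and $s=|\mathcal A|\ge1$. The sampling weight factors as $e^{X^T\beta^*}e^\epsilon$, which gives the known representation
$$
\log T=X^T\beta^*+\xi,\qquad \log A=X^T\beta^*+\xi-\mathcal E. \tag{2.2}
$$
Here $X$, $\xi$ and $\mathcal E$ are independent, $\mathcal E$ is standard exponential, and $\xi$ has law proportional to $e^uF(du)$.

We call $h>0$ a *noise level* if, for some $\mu\in\mathbb R$,
$$
E\min\{|\xi-\mu|,\max(h,1)\}\le h/8. \tag{2.3}
$$
Every error law has a finite noise level, by dominated convergence. Any number larger than a noise level is also one. We write $\bar h=\min(h,1)$ and work with the rescaled parameter $\theta=\beta/h$.

## 3. Methodology

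### 3.1 Estimating equations from entry times

When $h$ is small, a subject recruited in the last fraction $h$ of his or her lifetime is nearly as informative as an observed failure. About $nh$ subjects are of this kind, and censoring does not affect their entry times. We find them by an upper quantile regression with logistic smoothing. See Tan et al. (2022) for smoothed quantile regression and Chernozhukov (2005) for extreme levels.

Add an intercept $\theta_0$ to $\theta$, and set
$$
Z_i=(1,X_i^T)^T,\qquad m=n,\qquad \tau=\bar h/2,\qquad r_i(\theta)=h^{-1}\log A_i-Z_i^T\theta .
$$
With $\Phi(t)=1/(1+e^{-t})$, the *entry-time equation* is $U(\theta)=0$, where
$$
U(\theta)=\frac1{m\tau}\sum_{i=1}^mZ_i[\tau-\Phi\{r_i(\theta)\}]. \tag{3.1}
$$
This is the gradient of the convex loss
$$
L(\theta)=\frac1{m\tau}\sum_{i=1}^m\big[\log\{1+e^{r_i(\theta)}\}-\tau r_i(\theta)\big].
$$
The true intercept is $\theta_0^*=\alpha^*/h$, where $\alpha^*$ solves $E\Phi\{(\xi-\mathcal E-\alpha^*)/h\}=\tau$.

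### 3.2 Estimating equations from uncensored pairs

When $q$ is much larger than $h$, the observed failures carry more information. By (2.1), given $X$, $V$ and $\delta=1$, the time $T$ has the population law left truncated at $V$, whatever the censoring law. Huang and Qin (2012) used this fact for the Cox model. We combine it with a smooth version of the comparable-pair idea for truncated regression (Bhattacharya et al., 1983; Honoré and Powell, 1994).

Divide the uncensored subjects, in order of their indices, into $m=\lfloor\sum_i\delta_i/2\rfloor$ disjoint pairs, and set $\tau=1$. For a pair with members labeled 1 and 2, put
$$
Z=X_1-X_2,\qquad d_k=\log(T_k/V_k),\qquad r(\theta)=h^{-1}\log(T_1/T_2)-Z^T\theta .
$$
With $J(t)=(1-e^{-t})_+^3$, define the weight
$$
\omega(t)=J(d_1)J(d_2)J(d_2+t)J(d_1-t).
$$
The last two factors require that the two residuals could be exchanged without violating the truncation. The *pairwise equation* is $U(\theta)=0$, where
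$$
U(\theta)=-\frac1m\sum_{i=1}^mZ_i\,\omega_i\{hr_i(\theta)\}\tanh r_i(\theta). \tag{3.2}
$$
It is exactly unbiased at $\theta^*=\beta^*/h$, but need not be monotone. We split off the convex loss
$$
L(\theta)=\frac1m\sum_{i=1}^m\omega_i(0)\log\cosh r_i(\theta).
$$
For either equation, write $Q=U-\nabla L$. For (3.1), $Q\equiv0$. For (3.2), $Q$ has a small Lipschitz constant when $h$ is small.

## 4. Implementation

### 4.1 LLA algorithm

Let $P_\lambda$ be the SCAD penalty (Fan and Li, 2001) or the MCP (Zhang, 2010), with shape parameter $a>2$. We use only that $P_\lambda'\ge0$, that $P_\lambda'(0)=\lambda$, that $P_\lambda'(t)=0$ for $t\ge a\lambda$, and that $P'_\lambda$ is Lipschitz with constant $1/(a-1)$.

Start from
$$
\hat\theta^{(0)}\in\arg\min_\theta\Big\{L(\theta)+\lambda_0\sum_{j=1}^p|\theta_j|\Big\}. \tag{4.1}
$$
At each later stage, linearize both the penalty and the nonconvex part of the equation:
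$$
\hat\theta^{(k+1)}\in\arg\min_\theta\Big\{L(\theta)+Q(\hat\theta^{(k)})^T\theta+\sum_{j=1}^pP_\lambda'(|\hat\theta_j^{(k)}|)|\theta_j|\Big\}. \tag{4.2}
$$
Every stage is a convex program. We report $\hat\beta^{(k)}=h(\hat\theta_1^{(k)},\dots,\hat\theta_p^{(k)})^T$.

### 4.2 Tuning parameter selection

Define
$$
N=n\min(1,q+h),
$$
and fix a confidence parameter $\ell\ge\log(3p)$. With the constants $K_0$ and $K_1$ of Theorem 1, use (3.1) if $q<K_0h$ and (3.2) otherwise. Take
$$
\lambda_0=K_1\sqrt{\ell/N},\qquad \lambda\ge K_1\big(\sqrt{\ell/N}+s/N\big),\qquad a\ge K_1. \tag{4.3}
$$
When $s^2\le N\ell$, the choice $\lambda=2\lambda_0$ is allowed, so $s$ need not be known.

## 5. Theoretical properties

Let $\mathcal S$ be $\mathcal A$, together with the intercept in the case of (3.1). The oracle estimator solves $U_{\mathcal S}(\theta)=0$ subject to $\theta_{\mathcal S^c}=0$. If there are several roots, we take the one nearest $\theta^*$. Its slopes, multiplied by $h$, form $\hat\beta^{\rm oracle}$.

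We use the following conditions.

**(A)** The number $h$ is a noise level in the sense of (2.3).

**(B)** For every unit vector $v$, $E\exp[\{v^T(X-EX)\}^2/\nu^2]\le2$ and $\operatorname{var}(v^TX)\ge\kappa>0$.

**(C)** The censoring time $C$ is independent of $(A,V)$ given $X$. If $q>0$, then (B) also holds for the law of $X$ given $\delta=1$.

Condition (A) only fixes the scale. The errors may be discrete and may have no finite mean. Condition (B) is a standard random design assumption. Condition (C) allows censoring to depend on all covariates in an unknown way, and places no lower bound on $S_C$. Its second part follows from (B), with other constants, if $\Pr(\delta=1\mid X)/q$ is bounded above and away from zero.

**Theorem 1.** *There are constants $K_0,K_1,K_2,K_3$, depending only on $\nu$ and $\kappa$, with the following property. Assume (A) and (B), and assume (C) if $q\ge K_0h$. Tune the algorithm as in Section 4.2, and suppose that*
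$$
N\ge K_2s\ell,\qquad \min_{j\in\mathcal A}|\beta_j^*|\ge(a+2)h\lambda .
$$
*With probability at least $1-K_3e^{-\ell}$, the oracle estimator and all iterates exist, and the following hold for any choice of minimizers.*

*(i) For every $k\ge0$, $\|\hat\beta^{(k)}-\hat\beta^{\rm oracle}\|_2\le2^{-k}h$.*

*(ii) For every $k\ge K_3\log n$, $\operatorname{sign}(\hat\beta^{(k)})=\operatorname{sign}(\beta^*)$. If $q<K_0h$, then also $\hat\beta^{(k)}=\hat\beta^{\rm oracle}$ for these $k$.*

*(iii) $\|\hat\beta^{\rm oracle}-\beta^*\|_\infty\le K_3h(\sqrt{\ell/N}+s/N)$.*

*Moreover, for each $x\in[1,\ell]$, with probability at least $1-K_3e^{-x}$,*
$$
\|\hat\beta^{\rm oracle}-\beta^*\|_2\le K_3h\sqrt{(s+x)/N}.
$$

**Remark 1.** Theorem 1 of He, Zhou and Zou (2020) involves the largest eigenvalue $\Lambda$ of the Gram matrix, divided by $n$, of the inactive covariates of the uncensored subjects. With its other quantities of order one, their term $\delta_2$ is below one only if the smallest coefficient is at least of order $\Lambda/\sqrt n$. Dividing the trace by the rank gives $\Lambda\gtrsim(p-s)/n$ for standardized covariates. This is the source of the restriction $p\lesssim n^{3/2}$. Even when all eigenvalues involved are of order one, their constraints on the tuning parameters require coefficients of order $\sqrt{s\log p/n}$.

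Our theorem allows $s\log p$ to be a small multiple of $N$. Its threshold is always at most a constant times $h\sqrt{s\ell/N}$, and is smaller by a factor of order $\sqrt s$ when $s^2\le N\ell$. On the other hand, we use $O(\log n)$ LLA steps and a large $a$, whereas they use two steps. Their restricted eigenvalue condition and our design conditions are not nested.

**Remark 2.** On the event in Theorem 1, refitting the equations of Shen et al. (2009) on the selected set reproduces their true-support estimator exactly, including the intercept. He, Zhou and Zou (2020) approximate that estimator to within $n^{-\vartheta}$ for $\vartheta<1/2$. Also, one may always discard the follow-up and apply Theorem 1 with $q=0$. This gives its conclusions with $N=n\bar h$ under arbitrary, even informative, censoring.

We next show that $N$ is the right effective sample size. Let $\mathbf e_j$ denote the coordinate vectors.

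**Theorem 2.** *Let $h>0$, $H=h/8$ and $M=p-s+1\ge16$. Consider the $M$ models in which the sampled covariates are independent symmetric signs, $\xi$ has density*
$$
f(u)=H^{-1}\cos^2\{\pi u/(2H)\}I(|u|\le H),
$$
*and $\beta^*=b(\mathbf e_1+\dots+\mathbf e_{s-1}+\mathbf e_j)$ for $j=s,\dots,p$. There is a universal constant $c_0>0$ such that the following hold.*

*(i) Let $C$ be independent of $(A,V)$ given $X$, with any conditional law common to the $M$ models. Compute $q$ and $N$ in the model $j=s$. If $0<b\le c_0h\min\{1,\sqrt{\log M/N}\}$, every estimator of $\mathcal A$ errs with probability at least $1/2$ in one of the models.*

*(ii) Let $C$ equal $\infty$ with probability $q>0$ and $0$ otherwise, independently of everything else. If $0<b\le c_0h\sqrt{\log M/(nq)}$, the same conclusion holds for every estimator that uses a censored subject only through $(X_i,Y_i-A_i)$.*

Part (ii) covers the one-stage and multi-stage procedures of He, Zhou and Zou (2020), under any tuning based on their working data. When $q\ll h\le1$ and Theorem 1 applies with $s^2\le N\log p$, those procedures need signals larger than ours by a factor of order $\sqrt{h/q}$ or more in these models, provided $s\le p/2$.

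To combine the two theorems, fix $\nu\ge2$ and $0<\kappa\le1$. For a given class of error laws, consider all models satisfying (B) and (C), with event probability $q$ and with $s$ nonzero slopes, each of absolute value at least $b$. Let $b^*$ be the infimum of the values $b$ for which some estimator recovers $\mathcal A$ with probability at least $2/3$ in all these models.

**Corollary 1.** *Suppose that $p\ge\max(2s,32)$, $N\ge Ks\log p$ and $s^2\le N\log p$. The constant $K$ and the implied constants below depend only on $\nu$ and $\kappa$.*

*(i) For the errors satisfying (A), $b^*\asymp h\sqrt{\log p/N}$.*

*(ii) For the errors satisfying $Ee^{t(\epsilon-E\epsilon)}\le e^{\sigma^2t^2/2}$ for all $t$, take $N=n\min(1,q+\sigma)$. Then*
$$
b^*\asymp\sigma(1+\sigma)\sqrt{\frac{\log p}{N}}\asymp
\begin{cases}
\sigma\sqrt{\log p/(nq)}, & \sigma\le q,\\[2pt]
\sqrt{\sigma\log p/n}, & q\le\sigma\le1,\\[2pt]
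\sigma^2\sqrt{\log p/n}, & \sigma\ge1.
\end{cases}
$$

Part (ii) concerns the error class of He, Zhou and Zou (2020). In the first regime, the number of observed failures determines the rate. In the second, follow-up does not improve the order. In the third, the factor is $\sigma^2$ rather than the usual $\sigma$, because length bias can spread a sub-Gaussian error over a range of order $\sigma^2$.

## 6. Discussion

We have identified the minimax signal strength for variable selection with right-censored length-biased data, up to constants, in the range stated in Corollary 1. The procedure attaining it also allows censoring to depend on unknown covariates, a case left open by He, Zhou and Zou (2020).

Several questions remain. When $s^2\gg N\log p$, our bounds differ by the term $hs/N$, and we do not know whether it is necessary. The tuning uses $h$ and $q$. Overstating $h$ keeps Theorem 1 valid, but we have not proved adaptation to an unknown $h$. Our constants are not optimized, we make no claim of semiparametric efficiency, and we report no numerical study. Finally, the lower bound treats the population covariate law as unknown. If that law were known, the sampled covariates alone would carry information about $\beta^*$ (van Es et al., 2006).

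## Supplementary Materials

In Sections S1–S3, $c$ and $K$ denote positive constants that depend only on $\nu$ and $\kappa$ and may change from line to line. We use the Bernstein, Bousquet, symmetrization and contraction inequalities as given in Boucheron et al. (2013, Chapters 2, 11 and 12). The contraction argument for the LLA iterates follows the approach of Zhang (2013), Fan et al. (2018) and Pan et al. (2021). Here it is adapted to rare informative observations and to the nonconvex term $Q$.

### S1. Properties of the estimating equations

For (3.1), we may assume $EX=0$ and $\mu=0$, since these translations change only the unpenalized intercept. For (3.2), we condition on $\delta_1,\dots,\delta_n$. The pairs are then independent and identically distributed, with members drawn from the law given $\delta=1$.

Put $N_0=m\tau$ and $\zeta_i=r_i(\theta^*)$. In both cases,
$$
\nabla L(\theta^*+\Delta)=\frac1{N_0}\sum_{i=1}^mZ_i\psi_i(Z_i^T\Delta),\qquad
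Q(\theta^*+\Delta)=\frac1{N_0}\sum_{i=1}^mZ_i\chi_i(Z_i^T\Delta).
$$
For (3.1), $\psi(u)=\tau-\Phi(\zeta-u)$ and $\chi=0$. For (3.2),
$$
\psi(u)=-\omega(0)\tanh(\zeta-u),\qquad
\chi(u)=-[\omega\{h(\zeta-u)\}-\omega(0)]\tanh(\zeta-u).
$$
Write $\varphi=\psi+\chi$.

**Lemma 1.** *For each $\eta\in(0,1)$, there is $K_0=K_0(\eta,\nu,\kappa)\ge1$ such that the following hold for (3.1) under (A) and (B), and for (3.2) under (A)–(C) when $q\ge K_0h$. The constants $c$ and $K$ do not depend on $\eta$. Below, $v$ is any unit vector.*

*(i) $E(v^TZ)^{2k}\le k!K^k$ for all integers $k\ge1$.*

*(ii) $E\{\varphi(0)\mid Z\}=0$, and $|\varphi|,|\varphi'|,|\psi'|\le K$. For every $u$,*
$$
E\{\varphi(0)^2+|\varphi'(u)|+|\varphi''(u)|\mid Z\}\le K\tau .
$$

*(iii) $\psi'\ge0$. There is an event $G$ on which $\psi'\ge c$ throughout $[-2,2]$, such that $\Pr(G\mid Z)\le K\tau$ and $E\{I_G(v^TZ)^2\}\ge c\tau$.*

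*(iv) $|\chi|\le1$, $|\chi'|\le\eta$ and $E\chi(0)^2\le\eta^2$.*

*Proof.* Part (i) follows from the design conditions. Condition (A) gives $\Pr(|\xi-\mu|>h)\le1/8$.

*Entry times.* The variable $W=\xi-\mathcal E$ is independent of $Z$ and has density at most one. Let $G=\{|\xi|\le h,\ \mathcal E\le4h\}$. Then
$$
0.85\,\bar h\le\tfrac78(1-e^{-4h})\le\Pr(G)\le4\bar h,
$$
and $-5h\le W\le h$ on $G$. Hence $E\Phi(W/h+7)\ge0.85\,\Phi(2)\bar h>\tau$.

In the other direction, (A) gives
$$
\Pr(W>h)=E\{1-e^{-(\xi-h)}\}_+\le E\{\min(|\xi|,1)I(|\xi|>h)\}\le\bar h/8 .
$$
Since $\Phi(t)\le e^t$ and the density of $W$ is at most one,
$$
E\{\Phi(W/h-7)I(W\le h)\}\le e^{-6}\bar h.
$$
Thus $E\Phi(W/h-7)<\tau$, and so $|\alpha^*|\le7h$. On $G$ we have $|\zeta|\le12$, and therefore $\psi'\ge\Phi'(14)$ on $[-2,2]$. As $EZZ^T\succeq\min(1,\kappa)I$, part (iii) follows.

The definition of $\alpha^*$ gives $E\varphi(0)=0$ and $E\varphi(0)^2\le E\Phi(\zeta)=\tau$. Also $|\Phi''|\le\Phi'$, and $E\Phi'(\zeta-u)\le\min(h,1/4)$ because $\zeta$ has density at most $h$. This proves (ii). Part (iv) is trivial.

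*Pairs.* Here $h\le q/K_0\le1/K_0$. Put $v_k=\log V_k-X_k^T\beta^*$. Since $h\zeta=\xi_1-\xi_2$,
$$
\omega(h\zeta)=\prod_{k,l\in\{1,2\}}J(\xi_k-v_l).
$$
By (2.1), given $X_1,X_2,V_1,V_2$, the pair $(\xi_1,\xi_2)$ has law proportional to
$$
I(\xi_1>v_1,\ \xi_2>v_2)F(d\xi_1)F(d\xi_2).
$$
The displayed product vanishes when this indicator does, and is symmetric in $(\xi_1,\xi_2)$. Since $\tanh\zeta$ is antisymmetric, $E\{\varphi(0)\mid Z\}=0$.

The function $J$ has two bounded continuous derivatives. Hence $0\le\omega\le1$ and $|\omega'|+|\omega''|\le K$, which gives the rest of (ii). It also gives $|\chi|\le1$ and
$$
|\chi'|\le Kh\sup_t(1+|t|\operatorname{sech}^2t)\le Kh,\qquad |\chi(0)|\le K|\xi_1-\xi_2|. \tag{S.1}
$$

We next control the errors of the uncensored subjects. Let
$$
w_x(t)=\Pr(\delta=1\mid T=t,X=x)=t^{-1}\int_0^tS_C(v\mid x)\,dv .
$$
This function is nonincreasing, while $tw_x(t)$ is nondecreasing. Therefore
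$$
w_x(t')\le e^{|\log t-\log t'|}w_x(t). \tag{S.2}
$$
Set $\bar w=Ew_X(e^{X^T\beta^*+\mu})$, with expectation under the full sampling law. Independence of $X$ and $\xi$, together with (S.2), gives $q\ge7\bar w/(8e)$. For $B\ge1$, it also gives
$$
\Pr(\delta=1,|\xi-\mu|>Bh)\le e\bar w\Pr(Bh<|\xi-\mu|\le1)+\Pr(|\xi-\mu|>1)\le\frac{e\bar w}{8B}+\frac h8 .
$$
Consequently,
$$
\Pr(|\xi-\mu|>Bh\mid\delta=1)\le2/B+1/K_0. \tag{S.3}
$$
Taking $B=h^{-1/2}$ and using (S.1), we obtain $E\chi(0)^2\le Kh+4\sqrt h+2/K_0$. Thus (iv) holds for large $K_0$.

Finally, let $G=G_1\cap G_2$, where
$$
G_1=\{|\xi_k-\mu|\le Bh,\ k=1,2\},\qquad G_2=\{V_k\le T_k/2,\ k=1,2\}.
$$
Given $T$, $X$ and $\delta=1$, the density of $V$ on $(0,T)$ is nonincreasing. So $G_2$ has conditional probability at least $1/4$ given the two lifetimes and covariates. By the Cauchy–Schwarz inequality and (S.3),
$$
E\{I_G(v^TZ)^2\}\ge\tfrac14\{2\kappa-K\Pr(G_1^c)^{1/2}\}\ge\kappa/4,
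$$
once $B$ and $K_0$ exceed constants depending only on $\nu$ and $\kappa$. Fix such a $B$. On $G$, we have $\omega(0)\ge8^{-4}$ and $|\zeta|\le2B$. Since $\psi'(u)=\omega(0)\operatorname{sech}^2(\zeta-u)$, part (iii) follows. ∎

### S2. Concentration and the oracle estimator

Let $d\le p+1$ be the dimension of $\theta$, so that $\log d\le\ell$ and $|\mathcal S|\le2s$. Define
$$
\gamma=\sqrt{\ell/N_0},\qquad \rho=\sqrt{(s+\ell)/N_0},
$$
$$
\|\Delta\|_*=\|\Delta\|_2+\gamma\|\Delta_{\mathcal S^c}\|_1,\qquad \|\Delta\|_m^2=m^{-1}\sum_i(Z_i^T\Delta)^2,
$$
$$
D(\theta,\Delta)=L(\theta+\Delta)-L(\theta)-\nabla L(\theta)^T\Delta .
$$

**Lemma 2.** *Assume the conclusions of Lemma 1, with $\eta$ below a constant depending on $\nu$ and $\kappa$. Suppose that $N_0/(s\ell)$ exceeds a constant depending on $\eta$, $\nu$ and $\kappa$. There are constants $c$, $K$ and $r_0\in(0,1/2]$, not depending on $\eta$, such that the following hold with probability at least $1-Ke^{-\ell}$. Here $\Theta=\{\theta:\theta_{\mathcal S^c}=0,\ \|\theta-\theta^*\|_2\le r_0\}$.*

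*(a) $\|U(\theta^*)\|_\infty\le K\gamma$ and $m^{-1}\sum_i\chi_i(0)^2\le4\eta^2$.*

*(b) $\|\Delta\|_m\le K\|\Delta\|_*$ for all $\Delta$.*

*(c) $D(\theta,\Delta)\ge c\|\Delta\|_2^2-K\gamma\|\Delta_{\mathcal S^c}\|_1$ whenever $\theta\in\Theta$ and $\|\Delta\|_2\le2r_0$.*

*(d) $U_{\mathcal S}$ has exactly one root $\theta^o$ in $\Theta$. It satisfies*
$$
\|\theta^o-\theta^*\|_2\le K\|U_{\mathcal S}(\theta^*)\|_2\le K\rho,
$$
$$
\|\theta^o-\theta^*\|_\infty+\|U(\theta^o)\|_\infty\le K(\gamma+s/N_0).
$$

*Proof.* Both $\gamma\sqrt s$ and $\rho$ can be taken as small as required. We use two standard facts.

First, suppose that $W_1,\dots,W_m$ are independent copies of $W$, with $E|W|^k\le\tau k!(Kb)^k$ for all integers $k\ge2$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$
\Big|N_0^{-1}\sum_i(W_i-EW)\Big|\le Kb\big(\sqrt{x/N_0}+x/N_0\big). \tag{S.4}
$$
Second, the maximum of a seminorm on the unit sphere of $\mathbb R^k$ is at most twice its maximum on a $1/2$-net. Such a net can be chosen with at most $5^k$ points.

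*(a)* By Lemma 1(i) and (ii), (S.4) applies to $W=v^TZ\varphi(0)$ with $b=\|v\|_2$. A union bound gives
$$
|v^TU(\theta^*)|\le K\gamma\|v\|_2 \tag{S.5}
$$
simultaneously for any $2d$ fixed vectors $v$, with probability at least $1-Ke^{-\ell}$. Using a net instead gives, for $1\le x\le\ell$,
$$
\Pr\big\{\|U_{\mathcal S}(\theta^*)\|_2>K\sqrt{(s+x)/N_0}\big\}\le e^{-x}. \tag{S.6}
$$
The first assertion follows from (S.5). The second follows from Hoeffding's inequality and Lemma 1(iv).

*(b)* Let $k=\min(d,\lfloor\gamma^{-2}\rfloor)$. The nets on all coordinate subspaces of dimension $k$ contain at most $(5d)^k\le e^{3m}$ points in total. Apply (S.4) to $(v^TZ)^2$, with $\tau$ replaced by 1, $N_0$ by $m$, and $x=4m$. It follows that $\|v\|_m\le K\|v\|_2$ for all $k$-sparse $v$, with probability at least $1-2e^{-m}$.

Split $\Delta$ into blocks of $k$ coordinates in decreasing order of magnitude. This gives $\|\Delta\|_m\le K(\|\Delta\|_2+\gamma\|\Delta\|_1)$. Since $\gamma\|\Delta_{\mathcal S}\|_1\le\|\Delta\|_2$, part (b) follows.

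*(c)* By Lemma 1(i) and (iii), there are constants $B\ge1$ and $c_1>0$ such that $\phi(t)=\min(t^2,B^2)$ satisfies $E\{I_G\phi(v^TZ)\}\ge c_1\tau$ for all unit $v$. Indeed, the truncation removes at most $K\tau/B^2$. For a constant $c_2>0$, let
$$
\mathcal V=\{v:\|v\|_2=1,\ \|v\|_1\le c_2/\gamma\},
$$
$$
\Xi=\sup_{v\in\mathcal V}\Big|N_0^{-1}\sum_i\big[I_{G_i}\phi(v^TZ_i)-E\{I_G\phi(v^TZ)\}\big]\Big| .
$$
The function $\phi$ is $2B$-Lipschitz and vanishes at zero. With independent random signs $\varsigma_i$, symmetrization and contraction give
$$
E\Xi\le\frac{Kc_2}{\gamma}E\Big\|N_0^{-1}\sum_i\varsigma_iI_{G_i}Z_i\Big\|_\infty\le Kc_2 .
$$
The last step integrates (S.4) after a union bound over coordinates.

The summands in $\Xi$ are bounded by $B^2$ and have variance at most $K\tau$. Bousquet's inequality therefore gives $\Xi\le2E\Xi+K\gamma$ with probability at least $1-e^{-\ell}$. Choose $c_2$ small enough that $\Xi\le c_1/4$ on this event.

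A net and (S.4) also give
$$
N_0^{-1}\sum_iI_{G_i}(v^TZ_i)^2\le K\|v\|_2^2
$$
for all $v$ supported on $\mathcal S$, with probability at least $1-e^{-\ell}$. Choose $r_0\le1/(2B)$ sufficiently small. Then, for every $\theta\in\Theta$, at most $c_1N_0/(4B^2)$ indices satisfy both $G_i$ and $|Z_i^T(\theta-\theta^*)|>1$.

For each other index satisfying $G_i$, we have $\psi_i'\ge c$ within distance one of $Z_i^T(\theta-\theta^*)$. If $0<\|\Delta\|_2\le2r_0$, its contribution to $D(\theta,\Delta)$ is at least
$$
\frac c{2N_0}\min\{(Z_i^T\Delta)^2,1\}\ge\frac c{2N_0}\|\Delta\|_2^2\,\phi\big(Z_i^T\Delta/\|\Delta\|_2\big).
$$
All remaining contributions are nonnegative. Thus $D(\theta,\Delta)\ge c\|\Delta\|_2^2$ when $\Delta/\|\Delta\|_2\in\mathcal V$. Otherwise, $\|\Delta\|_2<\gamma\|\Delta\|_1/c_2$ and $D(\theta,\Delta)\ge0$. In both cases,
$$
D(\theta,\Delta)\ge c\|\Delta\|_2^2-K\gamma\|\Delta\|_1\|\Delta\|_2 .
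$$
Part (c) follows from $\|\Delta_{\mathcal S}\|_1\le\sqrt{2s}\|\Delta\|_2$ and $\|\Delta\|_2\le1$.

*(d)* Let $\Gamma=\tau^{-1}E\{\varphi'(0)ZZ^T\}$. Lemma 1 and the fact that $\chi=0$ unless $\tau=1$ show that its eigenvalues lie in $[c,K]$ for small $\eta$. Define
$$
R(\Delta)=U(\theta^*+\Delta)-U(\theta^*)-\Gamma\Delta .
$$
Let $\mathcal B$ be the ball of radius $B_1\rho$ among vectors supported on $\mathcal S$, with $B_1\ge1$ chosen below. Taylor's formula and Lemma 1(ii) give $|v^TER(\Delta)|\le K\|\Delta\|_2^2$ for unit $v$.

The same part of Lemma 1 gives
$$
E\{|\varphi(u)-\varphi(u')|^k\mid Z\}\le\tau K^k|u-u'|^k .
$$
Thus (S.4) applies to the increments of $v^T(R-ER)$, with $b=\|\Delta-\Delta'\|_2$.

For $j\ge1$, take a net of $\mathcal B$ with mesh $2^{-j}B_1\rho$ and at most $(3\cdot2^j)^{|\mathcal S|}$ points. Let the net at level zero be $\{0\}$. Link each point to a nearest point of the preceding net. Let $v$ range over the coordinate vectors and a $1/2$-net of the unit sphere on $\mathcal S$.

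At level $j$, apply (S.4) with $x=Kj(s+\ell)$. The total failure probability over all links, levels and vectors $v$ is at most $e^{-\ell}$. Along any chain, the increments sum to at most
$$
K\sum_{j\ge1}2^{-j}B_1\rho(\sqrt j\,\rho+j\rho^2)\le KB_1\rho^2 .
$$
Since $R$ is continuous and $R(0)=0$, we conclude that
$$
\sup_{\Delta\in\mathcal B}\{\|R_{\mathcal S}(\Delta)\|_2+\|R(\Delta)\|_\infty\}\le KB_1^2\rho^2. \tag{S.7}
$$

By (S.6) and (S.7), the continuous map
$$
\Delta_{\mathcal S}\longmapsto-\Gamma_{\mathcal{SS}}^{-1}\{U_{\mathcal S}(\theta^*)+R_{\mathcal S}(\Delta)\}
$$
sends $\mathcal B$ into itself when $B_1$ is a large constant and $\rho$ is small. Brouwer's theorem gives a fixed point $\Delta^o$. Then $\theta^o=\theta^*+\Delta^o$ is a root in $\Theta$, and
$$
\Delta^o_{\mathcal S}=-\Gamma_{\mathcal{SS}}^{-1}U_{\mathcal S}(\theta^*)+O(\rho^2),
$$
$$
U_j(\theta^o)=U_j(\theta^*)-\Gamma_{j\mathcal S}\Gamma_{\mathcal{SS}}^{-1}U_{\mathcal S}(\theta^*)+O(\rho^2).
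$$
The first remainder is in Euclidean norm, and the second is uniform over $j\notin\mathcal S$. Each coordinate of the leading terms has the form $v^TU(\theta^*)$, for a fixed $v$ with $\|v\|_2\le K$. Now (S.5) and $\rho^2\le\gamma+s/N_0$ give the two maximum-norm bounds.

Finally, Lemma 1(iv) gives, for all $\theta,\theta',\Delta$,
$$
|\{Q(\theta')-Q(\theta)\}^T\Delta|\le\eta\|\theta'-\theta\|_m\|\Delta\|_m. \tag{S.8}
$$
Together with (b), (c) and convexity of $L$, this shows that, for $\theta,\theta'\in\Theta$,
$$
\{U(\theta')-U(\theta)\}^T(\theta'-\theta)\ge(c-K\eta)\|\theta'-\theta\|_2^2 .
$$
For small $\eta$, this proves uniqueness and the Euclidean bound. ∎

### S3. Proof of Theorem 1

The constants are chosen in the order $\eta,K_0,K_1,K_2,K_3$. The restrictions on $\eta$ involve only constants of Lemmas 1 and 2 that are independent of $\eta$.

If $q<K_0h$, then $N_0=n\bar h/2\ge N/\{2(K_0+1)\}$. Otherwise $N\le2nq$. A binomial Chernoff bound then gives $N_0=m\ge nq/8\ge N/16$, except with probability $e^{-nq/8}\le e^{-\ell}$. In both cases, Lemma 2 applies when $K_2$ is large. We work on its event.

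For large $K_1$, the ratios $\lambda_0/\gamma$ and $\lambda/\gamma$ are as large as required, and
$$
\|U(\theta^*)\|_\infty\le\lambda_0/2,\qquad \|U(\theta^o)\|_\infty\le\lambda/2,\qquad \|\theta^o-\theta^*\|_\infty\le\lambda/2 .
$$
In particular, for $j\in\mathcal A$, the coordinate $\theta_j^o$ has the sign of $\beta_j^*$ and $|\theta_j^o|\ge(a+1)\lambda$.

*Step 1: localization.* Let $\Psi$ be a finite convex function, let $\bar\theta\in\Theta$, and let $\bar\lambda\in\{\lambda_0,\lambda\}$. Suppose that, for some $\varepsilon\ge0$ and all $\Delta$,
$$
\Psi(\bar\theta+\Delta)-\Psi(\bar\theta)\ge D(\bar\theta,\Delta)+\tfrac12\bar\lambda\|\Delta_{\mathcal S^c}\|_1-\varepsilon\|\Delta\|_* . \tag{S.9}
$$
For $\|\Delta\|_*\le r_0$, Lemma 2(c) bounds the right side below by
$$
c\|\Delta\|_2^2+\gamma\|\Delta_{\mathcal S^c}\|_1-\varepsilon\|\Delta\|_*\ge c_3\|\Delta\|_*^2-\varepsilon\|\Delta\|_*,
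$$
where $c_3=\min(c,1)/2$. If $\varepsilon<c_3r_0$, this is positive on every sphere with radius in $(\varepsilon/c_3,r_0]$. By convexity, $\Psi$ attains its minimum, and every minimizer is within $\varepsilon/c_3$ of $\bar\theta$ in the norm $\|\cdot\|_*$.

*Step 2: the initial estimator.* We have $\nabla L(\theta^*)=U(\theta^*)-Q(\theta^*)$. Lemma 2(a) and (b) give $|Q(\theta^*)^T\Delta|\le K\eta\|\Delta\|_*$. Hence the objective in (4.1) satisfies (S.9) with $\bar\theta=\theta^*$, $\bar\lambda=\lambda_0$ and
$$
\varepsilon=\tfrac32\lambda_0\sqrt{2s}+K\eta .
$$
Since $\lambda_0\sqrt s\le K_1/\sqrt{K_2}$, taking $\eta$ small and then $K_2$ large gives
$$
\|\hat\theta^{(0)}-\theta^o\|_*\le\varepsilon/c_3+K\rho\le r_0 .
$$

*Step 3: contraction.* Put $\Delta^{(k)}=\hat\theta^{(k)}-\theta^o$. Let $w^{(k)}$ be the vector of penalty weights in (4.2), with weight zero on an intercept. The corresponding weights at $\theta^o$ are $w_j^o=\lambda I(j\notin\mathcal S)$. The Lipschitz property of $P'_\lambda$ gives
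$$
\|w^{(k)}-w^o\|_2\le\|\Delta^{(k)}\|_2/(a-1).
$$
Also,
$$
\sum_jw_j^{(k)}(|\theta_j^o+\Delta_j|-|\theta_j^o|)\ge\lambda\|\Delta_{\mathcal S^c}\|_1-\|w^{(k)}-w^o\|_2\|\Delta\|_2 .
$$
Because $U_{\mathcal S}(\theta^o)=0$, (S.8) gives
$$
\{\nabla L(\theta^o)+Q(\hat\theta^{(k)})\}^T\Delta\ge-\tfrac12\lambda\|\Delta_{\mathcal S^c}\|_1-K\eta\|\Delta^{(k)}\|_*\|\Delta\|_* .
$$
Thus the objective in (4.2) satisfies (S.9) with $\bar\theta=\theta^o$, $\bar\lambda=\lambda$ and
$$
\varepsilon=\{(a-1)^{-1}+K\eta\}\|\Delta^{(k)}\|_*\le\tfrac12c_3\|\Delta^{(k)}\|_*,
$$
for small $\eta$ and large $K_1$. By induction, $\|\Delta^{(k)}\|_*\le2^{-k}r_0$. This proves (i).

*Step 4: exact signs.* For $j\notin\mathcal S$, the bounds on $\psi'$ and $\chi'$ and Lemma 2(b) give
$$
|\nabla_jL(\hat\theta^{(k+1)})+Q_j(\hat\theta^{(k)})|\le\lambda/2+K\tau^{-1}2^{-k},
$$
whereas $w_j^{(k)}\ge\lambda-2^{-k}$. We have $\tau^{-1}\le n$ and $\lambda\ge n^{-1/2}$. So, once $k\ge K\log n$, the gradient is strictly smaller than the weight in absolute value. The subgradient condition then forces $\hat\theta_j^{(k+1)}=0$.

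For such $k$, we also have $\|\Delta^{(k+1)}\|_\infty\le\lambda$. The active slopes therefore have the correct signs and absolute values at least $a\lambda$, so $w^{(k+1)}=w^o$. If $Q\equiv0$, the next objective satisfies (S.9) with $\varepsilon=0$, and its unique minimizer is $\theta^o$. This proves (ii).

Part (iii) and the final assertion follow from Lemma 2(d) and (S.6). ∎

### S4. Proof of Theorem 2

In this section, $K$ is universal. Each stated model arises from a valid population. Take the population covariate law on $\{-1,1\}^p$ proportional to $e^{-x^T\beta^*}$, and the density of $\epsilon$ proportional to $e^{-u}f(u)$. Conditions (A) and (B) hold, with $\nu=2$ and $\kappa=1$.

Given $X$, the value of $X^T\beta^*$ in each model is one of
$$
z_\pm=b(X_1+\dots+X_{s-1})\pm b,
$$
where subscripts now denote coordinates. Let $P_\pm$ be the corresponding conditional laws of $(Y,A,\delta)$, with densities $p_\pm$. Put $\bar P=(P_++P_-)/2$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
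$$
\mathrm{KL}(P_\pm\,\|\,\bar P)\le\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=:\mathcal H^2(X).
$$
The law of $X$ and the kernel $\bar P$ are common to all models. Hence the mutual information between a uniform model index and the sample is at most $nE\mathcal H^2(X)$.

Let $g(y)=\int_y^\infty e^{y-u}f(u)\,du$ be the density of $\xi-\mathcal E$, and write $y=\log Y$. At location $z$, an uncensored observation $(y,V=v)$ has density
$$
f(y-z)e^{-y}S_C(v\mid X)I(0<v<e^y).
$$
A censored observation $(y,C=t)$ has density $g(y-z)I(t<e^y)$, with respect to Lebesgue measure in $y$ and the conditional law of $C$. Integrating over $v$ and $t$ gives
$$
\begin{aligned}
\mathcal H^2(X)\le{}&\int\big\{\sqrt{f(y-z_+)}-\sqrt{f(y-z_-)}\big\}^2w_X(e^y)\,dy\\
&+\int\big\{\sqrt{g(y-z_+)}-\sqrt{g(y-z_-)}\big\}^2dy .
\end{aligned} \tag{S.10}
$$

Write $\mathcal I(f)=\int f'^2/f$. Both $\sqrt f$ and $\sqrt g$ are absolutely continuous. The two unweighted integrals are therefore at most $b^2\mathcal I(f)$ and $b^2\mathcal I(g)$. Direct calculation gives $\mathcal I(f)=\pi^2/H^2$. Convolution does not increase Fisher information, by the Cauchy–Schwarz inequality, so
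$$
\mathcal H^2(X)\le2\pi^2b^2/H^2. \tag{S.11}
$$

Now suppose that $H\le1$. Put $\bar F_f(y)=\int_y^\infty f$. We have $g'=g-f$, and $g\ge e^{-2}\bar F_f$ on $[-H,H]$. Hence
$$
\mathcal I(g)=\int f^2/g-1\le e^2\int_{-H}^Hf^2/\bar F_f\le K/H .
$$
The last step follows by scaling. For $H=1$ the integrand is bounded, since $f$ vanishes quadratically and $\bar F_f$ cubically at the right endpoint.

Taking $c_0\le1/8$ ensures that $b\le H$. The first integrand in (S.10) is then supported on an interval of length at most four. By (S.2), on that interval,
$$
w_X(e^y)\le e^4\Pr(\delta=1\mid X),
$$
where the probability is computed in the model $j=s$. Thus $E\mathcal H^2(X)\le Kb^2(q+H)/H^2$. Combining this with (S.11) gives, for every $h$,
$$
nE\mathcal H^2(X)\le KNb^2/h^2 .
$$

For small $c_0$, the right side is at most $(\log M)/4$. Fano's inequality bounds the average error probability below by
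$$
1-\frac{(\log M)/4+\log2}{\log M}\ge\frac12 .
$$
This proves (i).

In (ii), the data retained from a censored subject are $(X,\delta=0,Y-A=0)$, whose law is common to all models. The second integral in (S.10) disappears, and $w_X\equiv q$. Therefore $nE\mathcal H^2(X)\le\pi^2nqb^2/H^2$, and the same argument applies. ∎

### S5. Proof of Corollary 1

For the upper bound in (i), apply Theorem 1 with $\ell$ a sufficiently large multiple of $\log p$, $a=K_1$ and $\lambda=2\lambda_0$. For the lower bound, apply Theorem 2(i) with $C\in\{0,\infty\}$ independent of everything else and $\Pr(C=\infty)=q$. This choice satisfies (C). Moreover, $\log M\asymp\log p$ and $N\ge\log M$.

For the upper bound in (ii), center $\epsilon$ so that $E\epsilon=0$. Then $Ee^\epsilon\ge1$, and for $t>0$,
$$
Ee^{t|\xi|}\le Ee^{(1+t)\epsilon}+Ee^{(1-t)\epsilon}\le2e^{(1+t)^2\sigma^2/2}.
$$
Jensen's inequality with $t=1+1/\sigma$ gives $E|\xi|\le2\sigma(1+\sigma)$. Thus (A) holds with $h=16\sigma(1+\sigma)$. Since $\min(1,q+h)\asymp\min(1,q+\sigma)$, the upper bound follows from (i).

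For the lower bound, consider the population error in Theorem 2. It is supported on $[-H,H]$, so after centering it is sub-Gaussian with parameter $H$.

Also, $W=\epsilon+H$ has density proportional to $e^{-w}\sin^2\{\pi w/(2H)\}$ on $[0,2H]$. The ratio of this density to the Gamma$(3,1)$ density is nonincreasing. Hence $W$ is stochastically smaller than a Gamma$(3,1)$ variable, and
$$
Ee^{W^2/(4H)}\le Ee^{W/2}\le8 .
$$
It follows that $\epsilon-E\epsilon$ is sub-Gaussian with parameter $K\min(H,\sqrt H)$, for a universal $K$. Taking $H=c\sigma(1+\sigma)$ with a small universal $c$ places this law in the required class. Theorem 2(i), with the same censoring law as above, completes the proof. ∎
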